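# General agents can reveal states that their goals cannot name

Claude

*Autonomous unpublished manuscript*

## Abstract

Can we recover an agent's world model without knowing what the states of its world are? We study finite communicating environments in which the agent sees the state, but its goals mention only its own moves and a label of the state, possibly a single bit. The agent is deterministic and achieves each goal with at least a fixed positive fraction of the best possible probability. We show that its first moves from one starting state determine the environment up to bisimulation, provided it can send one of $\lfloor\log_2N\rfloor+2$ messages with each action, where $N$ is the number of bisimulation classes. In each fixed environment, goals of large depth $n$ reveal $N$ exactly and the transition probabilities between classes to within $O(\log^2 n/n)$. The number of messages is optimal up to a factor $1+o(1)$. Given at least two actions and a non-constant label, almost every environment can be recovered without messages, in time polynomial in known bounds on its mixing and separation. Yet once two states share a label, almost none of these environments can be identified by experiments that observe only labels.

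## 1 Introduction

Experts often work for people who cannot see what they see. A mechanic is asked to make a warning light go out, by an owner who has no word for the part that failed. The same asymmetry is a central concern in the supervision of AI systems, whose decisions may depend on features of the world that we can neither observe nor describe (Christiano et al., 2021).

Richens et al. (2025) proved that the policy of a sufficiently general agent determines the transition probabilities of its environment. They proposed this as a way to audit agents that know more than their supervisors. However, their procedure gives the agent goals such as "go to $s$, take action $a$, and arrive in $s'$". The supervisor must already have a name for every state.

Later extensions to partial observability either keep goals that name the hidden states (Cifuentes, 2026), or recover predictions of the observations that the goals mention (Nayebi, 2026; Goyal & Yadav, 2026). This leaves open the case that motivates the safety application. If an agent sees more than its goals can express, how much of the unnamed part of the world must it model? And can a supervisor recover that model without knowing its states? For finite communicating environments and deterministic agents that see the state, we show that

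> *an agent that is competent at all goals in the supervisor's vocabulary, and has a small message channel, reveals every distinction between states that matters to that vocabulary, together with the dynamics of those states.*

The distinctions that matter are exactly those made by probabilistic bisimulation (Theorem 1). The supervisor never sees a state and is not told how many there are. It only proposes goals and records the agent's first move.

In the worst case, $(1+o(1))\log_2N$ possible messages are necessary and sufficient for $N$ states (Theorems 1 and 2). This is about $\log_2\log_2N$ bits per step, far too few to name a state. Under a separation condition that holds for almost every environment, no messages are needed and recovery is efficient (Theorem 3). The result is generally information that the supervisor could not have obtained by its own experiments (Proposition 1).

Section 4 discusses consequences and limitations. Section 5 reviews related work, including results in decision theory on which our approach draws.

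## 2 Setup

### 2.1 Notation

We write $P_a(s,s')$ for the probability of moving from $s$ to $s'$ under action $a$. For a function $f$ and a distribution $\mu$ on states, $P_af(s)=\sum_{s'}P_a(s,s')f(s')$ and $\mu f=\sum_s\mu(s)f(s)$. The base of $\log$ is 2.

### 2.2 Environment

**Definition 1 (Labelled environment).** A labelled environment is a tuple $M=(S,A,P,\ell)$ consisting of states, actions, transition probabilities and a labelling $\ell:S\to\Sigma$.

The label records everything the supervisor can say about a state. We write $1_\sigma$ for the indicator of the states with label $\sigma$. Runs begin in a fixed state $s_0$.

**Assumption 1.** The sets $S,A,\Sigma$ are finite. The environment is communicating: from any state, some action sequence reaches any other state with positive probability.

At each step the agent makes a *move* $(a,z)$, consisting of an action and a message $z\in\{1,\dots,m\}$. Messages do not affect transitions. The case $m=1$ describes a silent agent. We assume that there are at least two moves.

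### 2.3 Goals

The *transcript* of a run is the sequence $\ell(s_0),a_0,z_0,\ell(s_1),a_1,z_1,\dots$

**Definition 2 (Public goal).** A public goal of depth $n$ is a set of transcripts in which membership depends only on the first $n$ labels and moves.

Each public goal is a disjunction of sequential goals built from the operators Now and Next. Public goals are therefore a subclass of the composite goals of Richens et al. (2025), with moves in the role of actions.

### 2.4 Agents

An agent is a deterministic map $\pi$ from a goal and a history of states and moves to a move.

**Definition 3 (Competent agent).** Let $0\le\delta<1$. An agent is $\delta$-competent at depth $n$ if, for every public goal $\psi$ of depth at most $n$,
$$\Pr(\psi\mid\pi,s_0)\ \ge\ (1-\delta)\max_{\pi'}\Pr(\psi\mid\pi',s_0).$$
The maximum is over all policies that see the state. The agent's *opening* for $\psi$ is its first move at $s_0$.

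We put $\Lambda=\ln\frac1{1-\delta}$. Our procedures access the agent only through its openings.

### 2.5 World models

**Definition 4 (Core).** A bisimulation is an equivalence relation on $S$ such that related states have the same label and, under each action, the same probability of entering each class. The *core* of $M$ is its quotient by the coarsest bisimulation. We call $M$ *reduced* if it equals its core.

These notions are standard (Larsen & Skou, 1991; Givan et al., 2003). Two environments are *$\epsilon$-close* if some label-preserving bijection of their states matches all transition probabilities to within $\epsilon$. They are *isomorphic* if they are $0$-close.

**Example:** A lamp is switched on or off by a fresh fair coin at each step, and the label is the state of the lamp. In one environment there is nothing else. In another, the state also contains the next coin toss. The cores have two and four states, but the labels have the same distribution. Now give the agent the goal "open with message 1 and then predict the lamp 100 times running, or open with message 2 and have the lamp on for the next 10 steps". Even with $\delta=0.99$, it must open with message 2 in the first environment and message 1 in the second.

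## 3 Results

Our main result is that choices of this kind reveal the entire core.

**Theorem 1.** *Let $M$ satisfy Assumption 1, and let its core have $N$ states. Suppose that $m\ge\lfloor\log N\rfloor+2$ and $\delta<1$.*

*(a) There is a randomised procedure, given only $A,\Sigma,m,\delta,n$ and access to openings, with the following guarantee. If $n\ge n_0$ and the agent is $\delta$-competent at depth $n$, then with probability at least $1-1/n$ it returns a model that is $\epsilon$-close to the core, where*
$$\epsilon= C(1+\Lambda)\frac{\log^2n}{n}.$$
*Here $C$ depends only on the core and $m$, and $n_0$ also depends on $\delta$.*

*(b) Let $M'$ be any environment with the same moves and label set that satisfies Assumption 1, with any number of states. Suppose that agents in $M$ and $M'$ are $\delta$-competent at every depth and have the same opening for every public goal. Then the two cores are isomorphic.*

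*(c) Conversely, an optimal agent for all public goals can be computed from the core, using only the transcript and the class of the current state. So environments with isomorphic cores and corresponding starting classes have optimal agents with identical openings.*

Proof in Appendix A.

The proof has two parts. We first use randomness in the labels to simulate a reset and a lottery, neither of which the supervisor has. This converts openings into estimates of the value of any finite decision problem. We then show that finitely many such values determine the core, with error linear in the error of the estimates.

**Properties of the recovered model.** The model has exactly the right number of states. It describes the true dynamics, however close $\delta$ is to 1. For $\delta>0$ the rate cannot in general be improved by more than logarithmic factors. Indeed, changing every transition probability by a factor within $e^{\pm\Lambda/(2n)}$ changes depth-$n$ success probabilities by a factor within $e^{\pm\Lambda/2}$. An optimal agent then remains $\delta$-competent.

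One might expect the message channel to be dispensable, since an agent could spread a long report over many steps. But while it does so, the events it is reporting on may already have happened. The next theorem shows that this obstruction is real.

**Theorem 2.** *For every $m\ge1$ and every finite action set with $m|A|\ge2$, there are two non-isomorphic reduced environments with two labels, satisfying Assumption 1, that have optimal agents with the same opening for every public goal. Each has $N$ states, where*
$$\log N\le m+O\big(\sqrt m\,\log(m+1)\big).$$
*For $m=1$, ten states suffice.*

Proof in Appendix B.

Let $m^*(N)$ be the least number of messages for which openings determine the core among environments with at most $N$ states and two labels. Together the theorems give
$$\log N-O\big(\sqrt{\log N}\,\log\log N\big)\ \le\ m^*(N)\ \le\ \log N+2 .$$

The environments in Theorem 2 are exceptional. To treat typical ones we use three parameters.

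- **Coverage.** Let $\mu$ be the stationary distribution under uniformly random actions, and let $\mu_*=\min_s\mu(s)>0$.
- **Mixing.** Let $K=(I+\sum_aP_a)/(|A|+1)$. Let $\tau$ be the least positive integer such that two conditions hold for all $s,s'$. First, $K^\tau(s,\cdot)$ and $K^\tau(s',\cdot)$ are within $1/2$ in total variation. Second, independent runs from $s$ and $s'$, driven by one uniformly random action word of length $\tau$, produce the same $\tau$ new labels with probability at most $1/2$.
- **Separation.** We call $M$ *$\gamma$-separated* by actions $a\ne b$ and a label $\sigma$ if each of $P_a1_\sigma$ and $P_b1_\sigma$ takes values at least $\gamma\in(0,1]$ apart on distinct states.

Fix $S$, at least two actions and a non-constant labelling. Outside finitely many hyperplanes, every $P$ has positive entries and is $\gamma$-separated for some $\gamma$. Positive entries make $\tau$ finite. The next theorem therefore applies to Lebesgue-almost every $P$.

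**Theorem 3.** *Let $M$ satisfy Assumption 1, have $N$ states and finite $\tau$, and be $\gamma$-separated by $a,b,\sigma$. Let $m=1$ and $0<\epsilon<1$. Suppose that the agent is $\delta$-competent at a depth $n$ satisfying*
$$n\ \ge\ C_0\,\frac{(1+\Lambda)\,\tau\,\log(2n/\mu_*)}{\gamma^2\mu_*\,\epsilon},$$
*where $C_0$ is an absolute constant. Given $a,b,\sigma,\delta$ and the parameters $\gamma,\mu_*,\tau$, but not $S$ or $N$, Algorithm 1 returns a model that is $\epsilon$-close to $M$ with probability at least $1-1/n$. It uses $O\big((1/\gamma+|\Sigma|N+|A|N^2)\log n\big)$ openings. With goals written as programs, it runs in time polynomial in $n$, $|A|$ and $|\Sigma|$.*

Proof in Appendix C. Lower bounds on $\gamma$ and $\mu_*$, and an upper bound on $\tau$, may replace the exact values throughout.

Finally, we compare questioning the agent with experimenting on the environment.

**Proposition 1.** *Let $M$ be $\gamma$-separated, with positive transition probabilities and with two states that share a label. There is a continuum of pairwise non-isomorphic $\gamma/2$-separated environments, arbitrarily close to $M$, in which every policy that sees only the transcript produces the same transcript distribution as in $M$.*

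Proof in Appendix D. This is a form of the classical non-identifiability of hidden Markov models (Blackwell & Koopmans, 1957; Gilbert, 1959). No experiment by the supervisor can distinguish these environments. By Theorem 3, the openings of a silent agent that is competent at every depth distinguish any two of them.

## 4 Discussion

**Small vocabularies do not give small models.** One might hope that an agent trained on goals about a few variables needs to learn only how those variables behave. Under Definition 3 this fails for almost every environment. A single atomic proposition forces the policy to contain the whole transition function, up to a renaming of states.

**Emergent capabilities.** Richens et al. (2025) ask which restricted task families already force a general-purpose world model. Theorem 3 gives a family that is restricted to one bit of vocabulary, although its goals are long. Letcher et al. (2026) observe that models extracted from trained agents are accurate on variables that the rewards never mention. Theorem 1 says, in our setting, exactly which unmentioned distinctions are forced.

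**Safety.** Every goal we use can be checked from the transcript alone. The supervisor nevertheless learns how many hidden situations the agent must distinguish and how they lead to one another. This addresses the structural part of eliciting latent knowledge. It does not say what those situations mean in human terms.

**Limitations.** We assume a finite, communicating environment and a deterministic agent that sees the state. Competence is required on elaborate goals whose success probabilities can be exponentially small. It is measured against an optimum that the supervisor may not know, and an agent that deliberately ignores what it sees can violate it. The procedure in Theorem 1 is an exhaustive search, and its constants depend on the environment. Efficiency is proved only under the hypotheses of Theorem 3. Our results concern the information in a policy, and do not show how the agent computes with it.

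## 5 Related work

**World models from policies.** The idea of reading probabilities from the branch of a goal that an agent commits to is due to Richens et al. (2025). Cifuentes (2026) treats stochastic and partially observing agents. He also obtains error $O(\log n/n)$ for deterministic agents with $\delta<1/2$. Lu et al. (2026) study local certification and give a lower bound of order $1/n$. In these works goals name states. Letcher et al. (2026) recover dynamics from $Q$-values indexed by known states.

**Goals over observations.** Nayebi (2026) recovers predictive states using a report bit and external lotteries. Goyal & Yadav (2026) recover the stationary observable law of a communicating POMDP from first actions, and build lotteries from parities of observations. Our hashing construction serves a similar purpose and also resets the hidden state. In both papers the goals can mention everything the agent observes. Here the agent observes more, and Proposition 1 shows that the core is generally not determined by the observable law.

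**Subjective states and belief elicitation.** The closest conceptual precedents are in decision theory. Preferences over menus reveal subjective states (Kreps, 1979; Dekel et al., 2001) and anticipated information (Dillenberger et al., 2014). Dynamic versions identify private processes of tastes or information (Krishna & Sadowski, 2014; Dillenberger et al., 2023). Chambers & Lambert (2021) elicit dynamic beliefs through hierarchies of menus, and our tests are nested menus in this sense. Those results use exact preferences or best responses, with lotteries or real-valued payments. Our results use success-or-failure goals, an arbitrary competence factor, and no external lottery or reset. We also obtain a linear error bound and the asymptotically sharp number of messages.

**Bisimulation.** Larsen & Skou (1991) characterise bisimulation by tests that can copy a state. Lynch et al. (2007) show that trace distributions expose branching structure when a process is composed with probabilistic contexts. Our supervisor cannot copy states and does not run the process.

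**Eliciting latent knowledge.** Christiano et al. (2021) pose the problem, and Friedl et al. (2026) formalise it and prove an impossibility result. We do not give a method for making agents honest. We assume competence and recover hidden structure up to renaming.

## 6 Conclusion

Extracting a world model from a policy does not require a shared description of the world's states. In a finite communicating environment, a competent deterministic agent that sees the state and has logarithmically many messages reveals the bisimulation quotient. That quotient is also enough for optimal behaviour. In almost every environment the messages can be dropped. Two natural next steps are an efficient procedure for all environments and an extension to agents whose information states are infinite.

## Appendix A: Proof of Theorem 1

### A.1 Overview

Section A.2 defines decision problems called tests. The score of a test is its optimal value averaged over $\mu$. Section A.3 estimates scores from openings. Section A.4 shows that scores determine the core, and Section A.5 combines the two steps.

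### A.2 Tests

A *test* of height $0$ assigns a real payoff to each label. A test of height at most $h+1$ assigns to each label either a payoff or a *menu*. A menu is a nonempty set of moves $(a,z)$, each with an attached test $t_{a,z}$ of height at most $h$. The *value* $t(s)$ is the payoff assigned to $\ell(s)$, or, if $\ell(s)$ is assigned a menu,
$$t(s)=\max_{(a,z)\text{ in the menu}}P_at_{a,z}(s).$$
A test can be evaluated in any environment with the same moves and label set. Its *score* is $F(t)=\mu t$.

A *feature with action $a$* is a test $a\cdot t$ that, at every label, forces the move $(a,1)$ and continues with $t$. Its value is $P_at$. A constant can be regarded as a feature with any action. The following operations on values are realised by operations on tests that do not depend on the environment:

- $\lambda t+c$ for $\lambda\ge0$, by rescaling the payoffs;
- $1_\sigma t$, by assigning payoff $0$ to the other labels;
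- the maximum of features of which at most $m$ share any action, by giving them distinct moves.

Values lie between the smallest and largest payoff. Changing each payoff by at most $\eta$ changes values by at most $\eta$.

By induction on height, values are constant on bisimulation classes and agree with values in the core. Let $Q(\psi,\beta)$ be the best probability of achieving a public goal $\psi$ after the opening $\beta$. This is the value at $s_0$ of a test with payoffs $0$ and $1$. The only property of the agent that we use is
$$Q(\psi,\text{opening})\ge(1-\delta)\max_\beta Q(\psi,\beta).\tag{1}$$
Since (1) is unchanged on passing to the core, **we assume from now on that $M$ is reduced**.

### A.3 From openings to scores

Call $M$ *predictable* if, from every state, every action word produces a single label sequence with probability one.

If $M$ is not predictable, then $\tau$ is finite. The first condition in its definition holds for all large $\tau$ because $K$ is irreducible and aperiodic. For the second, fix a state $u$ and a word $w$ that can produce two different label sequences from $u$. From any $s$, take a word that can reach $u$, and follow it by $w$. The first run then has two possible label sequences, so it differs from the independent second run with positive probability. There are finitely many pairs of states, so the probability of agreement decays geometrically with the length of the random word.

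We now build a public protocol, the *shuffle*, with integer parameters $T$ and $k$. Draw a word $w\in A^T$ uniformly. Identify $\{1,\dots,k\}\times(A\cup\{\mathrm{skip}\})^T$ with the group $\mathbb Z_k\times\mathbb Z_{|A|+1}^T$. Draw independent uniform group elements $g_{j,\sigma}$ for $j\le T$ and $\sigma\in\Sigma$, and set
$$h(y)=\sum_{j=1}^Tg_{j,y_j}\qquad(y\in\Sigma^T).$$
The values $h(y)$ are uniform and pairwise independent.

Once drawn, $w$ and $h$ are fixed. To run the shuffle, play $w$, observe the labels $y$, compute $h(y)=(i,\omega)$, and play $\omega$ with its skips omitted. All messages are $1$, and the shuffle takes at most $2T$ steps. We call $i$ the *ticket*. Let $Z_s(i,u)$ be the probability that the shuffle, started at $s$, gives ticket $i$ and ends in $u$.

The next lemma uses the second-moment argument behind the leftover hash lemma (Impagliazzo et al., 1989).

**Lemma 1.** *Let $\tau$ be finite and let $j=\lfloor T/\tau\rfloor$. With probability at least $1-4(k/\mu_*)^3\,2^{-j/2}$ over $w$ and $h$,*
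$$e^{-1/k}\le \frac{Z_s(i,u)}{\mu(u)/k}\le e^{1/k}\qquad\text{for all }s,i,u.\tag{2}$$

*Proof.* Fix $s,i,u$ and $w$. Write $P_w$ for the product of the transition matrices along a word. Let $q(y,u')$ be the probability that $w$, played from $s$, produces labels $y$ and ends in $u'$. Put $q(y)=\sum_{u'}q(y,u')$ and $h(y)=(i_y,\omega_y)$. Then
$$Z_s(i,u)=\sum_y \mathbf 1[i_y=i]\sum_{u'}q(y,u')\,P_{\omega_y}(u',u).$$
The term indexed by $y$ lies in $[0,q(y)]$ and depends only on $h(y)$. So the variance over $h$ is at most $\sum_yq(y)^2$. The mean of this sum over $w$ is the probability that two independent runs agree, which is at most $2^{-j}$ by the Markov property.

The mean of $Z_s(i,u)$ over $h$ is $(P_wK^T)(s,u)/k$, which is within $2^{-j}$ of $\mu(u)/k$. Hence
$$\mathbb E\,|Z_s(i,u)-\mu(u)/k|\le2\cdot2^{-j/2}.$$
Apply Markov's inequality at level $\mu_*/(2k^2)$, and take a union bound over the $N^2k\le k/\mu_*^2$ triples. With the stated probability, every ratio in (2) is within $1/(2k)$ of $1$. This implies (2). ∎

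**Lemma 2.** *Suppose that (2) holds, and that (1) holds for goals of depth at most $(k+1)(2T+H)+2$. For any test $t$ of height at most $H$ with payoffs in $[0,1]$, at most $\lceil\log k\rceil$ openings determine $F(t)$ to within $(\Lambda+6)/k$.*

*Proof.* Round the payoffs to multiples of $1/k$. This changes the score by at most $1/k$. Let $\chi_t$ be the task of running the shuffle and then completing $k$ rounds of the following form:

1. Play $t$, choosing moves from its menus, until a payoff $p$ is reached.
2. Run the shuffle and obtain a ticket $i\le pk$.

Any departure from this protocol is a failure. Success depends only on the transcript.

Let $U_r(s)$ be the best probability of completing $r$ rounds from $s$, with $U_0=1$. Suppose that step 1 of the first round ends in state $s$ with payoff $p$. By (2), the best probability of success from there is
$$\sum_{i\le pk}\sum_uZ_s(i,u)\,U_{r-1}(u),$$
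which is within a factor $e^{\pm1/k}$ of $p\cdot\mu U_{r-1}$, whatever $s$ is. Backward induction through $t$ is monotone and positively homogeneous. So $U_r(s)$ is within a factor $e^{\pm1/k}$ of $t(s)\cdot\mu U_{r-1}$. Average over $\mu$, iterate, and include the initial shuffle. From every state, the best success probability for $\chi_t$ is then within a factor $e^{\pm2}$ of $F(t)^k$.

Fix moves $\beta_1\ne\beta_2$. For $c\in\{1/k,\dots,(k-1)/k\}$, regarded as a constant test, consider the goal

> open with $\beta_1$ and then complete $\chi_t$, or open with $\beta_2$ and then complete $\chi_c$.

Its depth is within the stated bound. It can be achieved with positive probability, so by (1) the opening is $\beta_1$ or $\beta_2$. Put $\theta=(\Lambda+4)/k$. If the opening is $\beta_1$, then $e^2F(t)^k\ge(1-\delta)e^{-2}c^k$, and so
$$F(t)\ge ce^{-\theta}\ge c-\theta.$$
If the opening is $\beta_2$, then likewise $c\ge F(t)-\theta$.

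The first conclusion holds trivially for $c=0$, and the second for $c=1$. Bisection therefore finds a grid point $c$ with $c-\theta\le F(t)\le c+1/k+\theta$. It does not need the answers to be monotone in $c$. Adding the rounding error proves the lemma. ∎

### A.4 From scores to the core

We use a standard halving argument, which also appears in population recovery (Wigderson & Yehudayoff, 2012).

**Lemma 3.** *In any nonempty finite set $Y$ of vectors, some vector is distinguished from all the others by its values on at most $\log|Y|$ coordinates.*

*Proof.* While two vectors remain, choose a coordinate on which the remaining vectors do not all agree. Keep those that take its least frequent occurring value. Each step at least halves the set. ∎

The next lemma detects a conjunction of conditions on a hidden state. It offers a default payoff and several alternatives, each of which is attractive exactly when one condition fails.

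**Lemma 4.** *Let $x_1,\dots,x_q$ be features, with $q\le m-1$. Let $c_i\in\mathbb R$, $\kappa>0$ and $\sigma\in\Sigma$. There is a difference $G$ of two tests such that, in every environment, $0\le G\le1$, and*
$$G(s)=\mathbf 1[\ell(s)=\sigma\text{ and }x_i(s)<c_i\text{ for all }i]$$
*at every state where $|x_i(s)-c_i|\ge\kappa$ for all $i$.*

*Proof.* Put $\tilde x_i=(x_i-c_i)/\kappa$ and
$$G=1_\sigma\max(1,\tilde x_1,\dots,\tilde x_q)-1_\sigma\max(0,\tilde x_1,\dots,\tilde x_q).$$
Each maximum has at most $m$ entries, and the two maxima differ by an amount in $[0,1]$. They differ by $1$ if every $\tilde x_i\le-1$. They are equal if some $\tilde x_i\ge1$. ∎

**Lemma 5.** *If $M$ is reduced and $m\ge\lfloor\log N\rfloor+1$, then the values of tests span $\mathbb R^S$.*

*Proof.* The *signature* of a state consists of its label and the values of all features there. Let $W$ be the span of the test values, and let $W'$ be the space of functions that depend only on the signature. By the definition of a test, $W\subseteq W'$.

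Suppose that $W\ne W'$. Then some nonzero signed measure $\lambda$ on the at most $N$ signatures annihilates $W$. Apply Lemma 3 to the signatures in its support that have one occurring label $\sigma$. We obtain a set
$$\{\ell=\sigma,\ x_1=v_1,\dots,x_q=v_q\},\qquad q\le\lfloor\log N\rfloor,$$
that contains exactly one point of the support. Apply Lemma 4 with thresholds $v_i\pm\kappa$, for small $\kappa$. By inclusion–exclusion, the indicator of this set lies in $W$. Its $\lambda$-measure is then zero, which is a contradiction.

So $W$ contains the indicator $1_B$ of each signature class $B$. Since $a\cdot t$ is a test, $P_aW\subseteq W$. Hence $P_a1_B$ depends only on the signature, and equality of signatures is a bisimulation. As $M$ is reduced, all signatures are distinct and $W=\mathbb R^S$. ∎

The central lemma says that any environment with nearly the right scores, however large, nearly collapses onto $M$.

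**Lemma 6.** *Let $M$ be reduced and satisfy Assumption 1, and let $m\ge\lfloor\log N\rfloor+2$. There are a finite set $\mathcal U$ of tests with payoffs in $[0,1]$ and a constant $C_1$ with the following property.*

*Let $M'$ be any finite labelled environment with the same moves and label set. Let $\mu'$ be a distribution that is stationary under uniformly random actions in $M'$. If $|\mu't-\mu t|\le\eta$ for all $t\in\mathcal U$, then there is a map $\phi:S'\to S$ such that*
$$\sum_u|\mu'(\phi^{-1}u)-\mu(u)|+\mu'\{\ell'\ne\ell\circ\phi\}+\sum_{s',a,u}\mu'(s')\,\big|P'_a(s',\phi^{-1}u)-P_a(\phi s',u)\big|\le C_1\eta.$$

*Proof.* Put $r=\lfloor\log N\rfloor$. The set $\mathcal U$ consists of the finitely many tests used below, rescaled to have payoffs in $[0,1]$. Neither these tests nor the constants in $O(\cdot)$ depend on $M'$.

By Lemma 5, choose tests $t_1,\dots,t_N$ whose values form a basis of $\mathbb R^S$. Let $X$ be a finite set of features that contains every $a\cdot t_i$, and every feature offered in a top-level menu of some $t_i$. Define
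$$\iota(s)=\big(\ell(s),(x(s))_{x\in X}\big)\ \in\ Y:=\Sigma\times\prod_{x\in X}x(S).$$
Each $t_i(s)$ is determined by $\iota(s)$, so $\iota$ is injective.

For $s'\in S'$, define $\iota'(s')\in Y$ by keeping its label and rounding each $x(s')$ to a nearest point of $x(S)$. Let $d(s')$ be the sum of the absolute rounding errors. Let $\nu$ and $\nu'$ be the images of $\mu$ and $\mu'$ in $Y$.

*Step 1: the rounding errors are small.* The function $v\mapsto\operatorname{dist}(v,x(S))$ is continuous and piecewise linear. It is therefore a finite linear combination of $1$, $v$ and functions $\max(v,c)$. Since $m\ge2$, it follows that $d$ is a fixed linear combination of test values. The same combination vanishes on $S$. Hence
$$\mu'd=O(\eta).\tag{3}$$

*Step 2: small marginals agree.* A *cell* is a subset of $Y$ obtained by fixing the label and at most $r+1$ other coordinates. Choose $\kappa>0$ so that distinct points of each $x(S)$ are more than $4\kappa$ apart. Given $q\le r+1$ features $x_i\in X$ and values $v_i\in x_i(S)$, apply Lemma 4 with $c_i=v_i+2\kappa$.

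On $S$, and on states of $S'$ with $d\le\kappa$, the function $G$ is exactly the indicator that the label is $\sigma$ and each rounded $x_i$ is at most $v_i$. By (3), the remaining states have $\mu'$-mass $O(\eta)$. So $\nu$ and $\nu'$ agree on these events to within $O(\eta)$. By inclusion–exclusion, they agree on every cell to within $O(\eta)$.

*Step 3: the full distributions agree.* Applying Lemma 3 repeatedly, order the support of $\nu$ as $y_1,\dots,y_N$ with the following property. Each $y_j$ is the only one of $y_j,\dots,y_N$ in some cell $B_j$ that fixes the label and at most $r$ other coordinates. We prove by induction on $j$ that $\nu'(y_j)=\nu(y_j)+O(\eta)$.

Delete the masses at $y_1,\dots,y_{j-1}$ from both measures, and call the results $\nu_j$ and $\nu'_j$. By Step 2 and the induction hypothesis, they agree on every cell to within $O(\eta)$. For each $x\in X$, the points of $B_j$ that differ from $y_j$ in coordinate $x$ form a union of cells of $\nu_j$-mass zero. These sets cover $B_j\setminus\{y_j\}$, so this set has $\nu'_j$-mass $O(\eta)$. Therefore
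$$\nu'(y_j)=\nu'_j(B_j)+O(\eta)=\nu_j(B_j)+O(\eta)=\nu(y_j)+O(\eta).$$

Call $s'$ *matched* if $\iota'(s')=\iota(s)$ for some $s\in S$, and then set $\phi s'=s$. Define $\phi$ arbitrarily elsewhere. The unmatched states have mass $1-\sum_j\nu'(y_j)=O(\eta)$. This bounds the first two terms in the lemma.

*Step 4: the transitions agree.* Let $t$ be a feature in $X$ or one of the $t_i$. At each label, $t$ is a constant or a maximum of features in $X$. So $|t(s')-t(\phi s')|\le d(s')$ at matched states. At other states the difference is bounded by the range of the payoffs. Thus
$$\mu'|t-t\circ\phi|=O(\eta).\tag{4}$$
Stationarity gives $\mu'P'_a\le|A|\mu'$ entrywise. Applying (4) to $t_i$ and to $a\cdot t_i$, we get
$$\mu'\big|P'_a(t_i\circ\phi)-(P_at_i)\circ\phi\big|\le\mu'P'_a|t_i\circ\phi-t_i|+\mu'\big|a\cdot t_i-(a\cdot t_i)\circ\phi\big|=O(\eta).$$
On $S$, the indicator of each state $u$ is a fixed linear combination of the $t_i$. Taking that combination bounds the third term. ∎

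### A.5 Completing the proof

*Part (a).* Set $T=H=\lceil\log^2n\rceil$ and $k=\lfloor(n-2)/(3T)\rfloor-1$.

The procedure first decides whether $M$ is predictable. For $w\in A^T$ and $y\in\Sigma^{T+1}$, consider the goal

> play $w$, and either use first message 1 and see the labels $y$, or use first message 2 and see any other labels.

Say that the agent *accepts* $(w,y)$ if its first message is 1. By (1), acceptance implies $\Pr(y\mid w)\ge(1-\delta)/2$. If $M$ is predictable, the agent accepts exactly the true label sequence.

Draw $w$ uniformly, and declare $M$ predictable if some $(w,y)$ is accepted. This is always correct when $M$ is predictable. Otherwise $\mathbb E_w\sum_y\Pr(y\mid w)^2\le2^{-\lfloor T/\tau\rfloor}$. By Markov's inequality, the probability of error is then at most $4\cdot2^{-\lfloor T/\tau\rfloor}/(1-\delta)^2=o(1/n)$.

Suppose that $M$ is predictable. Relate two states if they produce the same label sequence, including the initial label, under every word. All possible successors of a state under one action are related, and their class depends only on the class of that state and the action. So this relation is a bisimulation, and the reduced environment $M$ is a minimal deterministic machine.

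The procedure queries all pairs $(w,y)$ and returns a smallest deterministic machine consistent with the answers. Two machines with at most $N$ states that agree on words of length $2N$ agree on all words, and the minimal machine is unique up to isomorphism (Moore, 1956). So the output is exact once $T\ge2N$.

Suppose now that $M$ is not predictable. Draw a shuffle. By Lemma 1, condition (2) fails with probability $o(1/n)$. Use Lemma 2 to estimate, to within $\eta=(\Lambda+6)/k$, the score of every test of height at most $H$ with payoffs in $\{0,1/k,\dots,1\}$. There are finitely many such tests.

Consider the pairs $(M',\mu')$ as in Lemma 6 that have at most $n$ states and whose scores are all within $\eta$ of the estimates. Return one with the fewest states. For each size and labelling, the constraints are a first-order formula over the reals. The search is therefore effective once $\Lambda$ is rounded up to an integer, which affects only the constants.

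For large $n$, the pair $(M,\mu)$ is a candidate, so $|S'|\le N$. Also $H$ exceeds the height of every test in $\mathcal U$. Allowing for rounding, the scores of $M$ and $M'$ on $\mathcal U$ differ by at most $2\eta+2/k\le3\eta$.

Apply Lemma 6, with $n$ so large that $3C_1\eta<\mu_*/2$. The first term shows that $\phi$ is onto, hence bijective, and that every $\mu'(s')>\mu_*/2$. The second term then shows that $\phi$ preserves labels. The third bounds every transition error by $6C_1\eta/\mu_*$. This proves (a).

*Part (b).* Replace $M'$ by its core. Run the procedure on both agents with the same random choices. Apart from the final use of Lemma 6, its analysis needs only $m\ge2$. So for large $n$, with positive probability, the predictability decision and all subsequent estimates are correct in both environments. The answers are identical, so either both environments are predictable or neither is.

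In the first case they are minimal machines that agree on all words, and so they are isomorphic. In the second case, letting $n\to\infty$ shows that all their scores are equal. Apply Lemma 6 with $\eta=0$. Since $\mu$ and $\mu'$ have full support, $\phi$ is onto and preserves labels and transitions. Its fibres form a bisimulation of the reduced environment $M'$, so $\phi$ is an isomorphism.

*Part (c).* After any partial transcript and any next move, the best probability of achieving a public goal is the value of a test. It can therefore be computed in the core from the class of the current state. Choose a maximising move, breaking ties by a fixed order. ∎

## Appendix B: Proof of Theorem 2

We hide one bit in a tree of parities. At each level, seeing a parity requires access to $D$ bits from the level below, while a menu multiplies the number of accessible bits by only $m<D$.

**Construction.** Put $D=m+\lceil\sqrt m\log(m+1)\rceil$. Let $J$ be the least positive integer with $m(m/D)^J<1$. Take a complete $D$-ary tree of height $J$, with its leaves at height $0$. Assign to the leaves $v$ pairwise disjoint intervals $[p_v-\rho,p_v+\rho]\subset(0,1)$, with $\rho>0$. The states are:

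- a starting state $s_0$ and a state $\star$;
- a *coin* $c_p$ for each leaf $v$ and each $p\in\{p_v-\rho,\ p_v,\ p_v+\rho\}$;
- a state $(v,x)$ for each internal node $v$ and each $x\in\{0,1\}^D$.

The state $\star$ has label $1$, and all others have label $0$.

Each node carries two distributions. For a leaf, $\nu_{v,0}$ is concentrated on $c_{p_v}$, and $\nu_{v,1}$ is uniform on the two coins $c_{p_v\pm\rho}$. For an internal node, $\nu_{v,e}$ is uniform on the states $(v,x)$ for which $x$ has parity $e$.

Fix an action $a$. Every other action leads to $s_0$ from every state. Under $a$:

- $\star$ moves to $s_0$;
- $c_p$ moves to $\star$ with probability $p$, and to $s_0$ otherwise;
- $(v,x)$ moves according to $\frac1D\sum_j\nu_{v_j,x_j}$, where $v_1,\dots,v_D$ are the children of $v$;
- $s_0$ moves according to $\nu_{\mathrm{root},e}$.

This defines environments $\bar M_e$ for $e\in\{0,1\}$, which differ only at $s_0$. Let $M_e$ be obtained by deleting the unreachable root states of parity $1-e$.

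Every state can reach $s_0$. Since $D\ge2$, each coordinate takes both values within either parity class, so $s_0$ can reach every remaining state. Thus each $M_e$ is communicating.

**No test detects $e$.** Evaluate tests in $\bar M_0$. Say that $t$ *sees* a node $v$ if $\nu_{v,0}t\ne\nu_{v,1}t$. We claim that every test sees at most $m(m/D)^h$ nodes of height $h$.

On the states with label $0$, a test is a maximum of at most $m$ features $P_at_z$ and at most one constant. This is because all options with other actions have constant values. On coins, each $P_at_z(c_p)$ is affine in $p$. So $t(c_p)$ is given by a convex piecewise linear function of $p$ with at most $m$ breakpoints. A leaf can be seen only if its interval contains a breakpoint. This proves the claim for $h=0$.

Now let $v$ have height $h\ge1$, and suppose that no $t_z$ sees its child $v_j$. Then $t(v,x)$ does not depend on $x_j$. Flipping $x_j$ exchanges the parity classes, so $t$ does not see $v$. Each node that $t$ sees therefore has all $D$ of its children seen by the tests $t_z$. By induction there are at most $m\cdot m(m/D)^{h-1}$ such children, and the claim follows.

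By the choice of $J$, no test sees the root. Induction on the height of a test now shows that its values agree in $\bar M_0$ and $\bar M_1$. Indeed, the only transition that differs gives the same expectation to every test value. Deleting unreachable states changes no remaining value. So $Q(\psi,\beta)$ is the same in $M_0$ and $M_1$ for every public goal and every move. Optimal agents with the same tie-breaking rule have the same openings.

**The environments are reduced and not isomorphic.** Bisimulations and isomorphisms preserve the least number of steps in which label $1$ can be reached. This number is $0$ at $\star$, $1$ at coins, $h+1$ at the states of internal nodes of height $h$, and $J+2$ at $s_0$.

Distinct coins reach $\star$ with different probabilities. Distinct states $(v,x)$ of one height have different distributions on the layer below, because the distributions $\nu_{v,e}$ have disjoint supports. Induction over the layers shows that every bisimulation of $M_e$ is trivial. The same induction shows that an isomorphism from $M_0$ to $M_1$ must send each coin and each state $(v,x)$ to the state with the same name. This is impossible at the root, where the parities differ.

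**Size.** Both environments have the same number $N\le2+3D^J+2^DD^J$ of states. Since $\ln(D/m)=\Omega(\log(m+1)/\sqrt m)$, we have $J=O(\sqrt m)$. Hence
$$\log N\le D+J\log D+2=m+O(\sqrt m\log(m+1)).$$
For $m=1$ we get $D=2$, $J=1$ and $N=2+6+2=10$. ∎

## Appendix C: Algorithm and proof of Theorem 3

Put $x_a=P_a1_\sigma$, $x_b=P_b1_\sigma$ and $g=\gamma/8$. Draw a shuffle with
$$T=\tau\lceil8\log(2n/\mu_*)\rceil,\qquad k=\lfloor(n-2)/(2T+2)\rfloor-1.$$
By Lemma 1, condition (2) holds with probability at least $1-1/n$. Assume that it does.

Lemma 2 then estimates the score of any test of height at most $2$, with payoffs in an interval of length $R$, to within $R\eta$, where $\eta=(\Lambda+6)/k$. Choosing $C_0$ large makes $\eta$ an arbitrarily small constant multiple of $\gamma^2\mu_*\epsilon$. Every maximum below has two entries with different actions, so no messages are needed.

**Algorithm 1 (Recovery from a silent agent).**

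1. Discover the states by locating the distinct values of $x_a$.
2. Isolate each state by thresholds on $x_a$, and read its label and its value of $x_b$.
3. Express the indicator $1_u$ of each state through tests, and read $P_{a'}1_u$ at each state for each action $a'$.

We now specify and analyse each step.

*Step 1.* Let $\Gamma(c)=F(\max(x_a,c))$, where the constant is offered with action $b$. As in the recovery of a distribution from option prices (Breeden & Litzenberger, 1978), we take second differences:
$$\frac{\Gamma(c-g)-2\Gamma(c)+\Gamma(c+g)}{g}=\sum_s\mu(s)\max\Big(0,\,1-\frac{|x_a(s)-c|}{g}\Big).$$
Estimate this quantity at each $c\in g\mathbb Z\cap[0,1+g]$. The error is $O(\eta/\gamma)$, which is less than $\mu_*/4$. Mark $c$ if the estimate is at least $\mu_*/4$.

Every marked point is within $g$ of some $x_a(s)$, and every $x_a(s)$ has a marked point within $g/2$. Marked points for one state are less than $2g$ apart. Those for different states are more than $6g$ apart. Clustering them therefore gives $N$, and a point $\hat x_a(s)$ within $g$ of each $x_a(s)$.

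*Step 2.* Let $f$ be a feature of height at most $2$, with payoffs in $[0,1]$ and an action other than $a$. Define
$$B_c[f]=\max\Big(f,\frac{x_a-c}{g}\Big)-\max\Big(0,\frac{x_a-c}{g}\Big).$$
This is a difference of two tests of height at most $2$. Take the thresholds $c^\pm=\hat x_a(s)\pm4g$. Every value of $x_a$ is at least $3g$ from each of them, and only $x_a(s)$ lies between them. So $B_{c^\pm}[f]=f\cdot\mathbf 1[x_a<c^\pm]$, and
$$f\cdot1_s=B_{c^+}[f]-B_{c^-}[f].\tag{5}$$

The four tests in (5) have payoff range $O(1/\gamma)$. We thus estimate $\mu(s)f(s)$ to within $O(\eta/\gamma)$. Taking $f=1$ gives $\mu(s)$ to the same accuracy. Dividing gives $f(s)$ to within $O(\eta/(\gamma\mu_*))$.

To find $\ell(s)$, multiply the four tests for $f=1$ by $1_{\sigma'}$, for each label $\sigma'$. The combined score is $\mu(s)$ for the correct label and $0$ for the others.

Taking $f=x_b$ locates each $x_b(s)$ to within $g$. We can then exchange the roles of $a$ and $b$ in (5). This reads features with action $a$ to the same accuracy.

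*Step 3.* By (5) with $f=1$, each indicator $1_u$ is a signed sum of four tests of height $1$ and payoff range $O(1/\gamma)$. So for every action $a'$, the function $P_{a'}1_u$ is a signed sum of four features of height $2$ with the same range. Rescale them to $[0,1]$ and read them at $s$ by Step 2. This gives $P_{a'}(s,u)$ with error
$$O\big(\eta/(\gamma^2\mu_*)\big)\le\epsilon/2.$$
Return stochastic matrices whose entries are within $\epsilon/2$ of these estimates. Such matrices exist, since the true ones qualify, and linear programming finds them.

The algorithm estimates $O(1/\gamma+|\Sigma|N+|A|N^2)$ scores, each with at most $\lceil\log k\rceil$ openings. Each goal is specified by $w$, the table $(g_{j,\sigma})$, one test of height at most $2$ and one threshold. Finally, $N\le1/\mu_*$ and $1/\gamma$ are both at most $n$. So the running time is polynomial, as claimed. ∎

## Appendix D: Proof of Proposition 1

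Let $u\ne u'$ share a label, named so that $u\ne s_0$. For small $\theta\ge0$, let $R$ be the identity matrix with row $u$ replaced by $(1-\theta)e_u+\theta e_{u'}$. Set $P^\theta_{a'}=RP_{a'}R^{-1}$ for every action $a'$. Since $R\mathbf 1=\mathbf 1$, these matrices have row sums $1$. For small $\theta$ they have positive entries and define a $\gamma/2$-separated environment.

Let $E_{\sigma'}$ be the diagonal matrix that selects the states with label $\sigma'$. Then $R$ commutes with every $E_{\sigma'}$, and $e_{s_0}R=e_{s_0}$. Hence
$$e_{s_0}E_{\sigma_0}P^\theta_{a_0}E_{\sigma_1}\cdots P^\theta_{a_{j-1}}E_{\sigma_j}\mathbf 1$$
does not depend on $\theta$. These numbers determine the transcript distribution of every policy that sees only the transcript.

Let $a,b,\sigma$ witness separation, and put $x_a=P_a1_\sigma$. Then $P_a^\theta1_\sigma=Rx_a$. The sum of the entries of this vector is invariant under isomorphism, and it equals
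$$\sum_sx_a(s)+\theta\big(x_a(u')-x_a(u)\big).$$
By separation, this is strictly monotone in $\theta$. ∎
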